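# A Counting Proof of the Convergence Rate of the Sandwich Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sandwich algorithm encloses a convex function of one variable between chords and tangents, and it refines the enclosure by splitting one interval at a time. Let $L$ be the length of the domain and $\Delta$ the total increase of the slope, assumed to be finite. Suppose that one partition rule is used throughout and that an interval of largest error is always split. Then the vertical error after $n\ge2$ evaluations is known to be at most $\frac98L\Delta/n^2$ for interval bisection and slope bisection, and at most $L\Delta/n^2$ for the maximum error rule and the chord rule. We give a short proof of these bounds and of the corresponding iteration counts, with the same constants. It consists of two direct counts, based on the intervals that were split but whose parts were not. Neither an induction on the number of iterations nor convex duality is needed.

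*Key words:* Sandwich algorithm, convex functions, piecewise linear approximation.

## 1 Introduction

Let $h$ be a convex function on $[a,b]$ whose one-sided derivatives $h^+(a)$ and $h^-(b)$ are finite, and put

$$L=b-a,\qquad \Delta=h^-(b)-h^+(a).$$

Over any subinterval, the graph of $h$ lies below its chord and above the tangents at the two ends. The *error* of the subinterval is the largest vertical distance between the chord and the maximum of these two tangents. The Sandwich algorithm begins with $[a,b]$. In each step it takes an interval of positive error, evaluates $h$ and its one-sided derivatives at a point $x$ of this interval, and splits the interval there. Four rules for choosing $x$ are standard:

(i) *Interval bisection:* $x$ is the midpoint.

(ii) *Slope bisection:* $h$ has a supporting line at $x$ whose slope is the average of the slopes of the two tangents.

(iii) *Maximum error rule:* the two tangents cross at $x$.

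(iv) *Chord rule:* $h$ has a supporting line at $x$ that is parallel to the chord.

Rules (i) and (ii) are the *bisection rules*, and (iii) and (iv) are the *adaptive rules*. A run uses one rule throughout.

The main result of Rote [1992] says that fewer than $\sqrt{cL\Delta/\varepsilon}$ splits bring all errors down to $\varepsilon$, where $c=9/8$ for the bisection rules and $c=1$ for the adaptive rules. We reprove it in its exact form, which is stated as Theorem 3 below.

Instead of fixing $\varepsilon$ and following the recursion, we look at a finished run with $n$ intervals and ask how large $L\Delta$ must be. The answer comes from the *minimal* split intervals, those whose two parts were not split again. They do not overlap, and each takes up a definite share of length and slope. Under a bisection rule, a minimal interval that lies deep in the subdivision takes up enough to account for all its deep ancestors as well. Under an adaptive rule, every final interval outside the minimal ones takes up a share of its own.

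**Previous and related results.** Sonnevend [1984] obtained the quadratic rate for interval bisection, without explicit constants. Burkard, Hamacher, and Rote [1991] obtained the constant $9/8$ for both bisection rules by studying the tree of intervals. Rote [1992] treated all four rules. His proof uses five lemmas and two inductions with case distinctions, and it reaches the chord rule through the conjugate function. These last two papers are the closest to ours, and section 6 says what we take from them. In other directions, Siem, den Hertog, and Hoffmann [2007] study variants that use only function values, and Daskalakis, Diakonikolas, and Yannakakis [2013] compare the chord rule with the best approximation of each individual curve.

**Overview.** Section 2 fixes the notation and estimates the error of one interval. Sections 3 and 4 contain the counts for the bisection rules and for the adaptive rules. Section 5 reads off the convergence rate. No result from the literature is used, apart from the Cauchy–Schwarz inequality.

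## 2 The tree of intervals

Every interval $[u,v]$ of the algorithm comes with supporting lines $T_u$ and $T_v$ at its ends, with slopes $\alpha$ and $\beta$. We write $\ell=v-u$ for its length, $\delta=\beta-\alpha$ for its slope difference, and $e$ for its error. The starting interval has $\ell=L$ and $\delta=\Delta$.

A split at $x$ creates the *parts* $[u,x]$ and $[x,v]$. They inherit $T_u$ and $T_v$, respectively, and they receive supporting lines at $x$ with slopes $\beta'$ and $\alpha'$. The standard choice is $\beta'=h^-(x)$ and $\alpha'=h^+(x)$. More generally, we allow any subgradients at $x$ such that

$$\alpha\le\beta'\le\alpha'\le\beta,\quad\text{and, under rules (ii) and (iv), the prescribed slope lies in }[\beta',\alpha'].\tag{1}$$

(With a non-standard choice, a part may be a single point. Its error is then $0$.)

After $n-1$ splits, the intervals form a binary tree with root $[a,b]$. It has $n$ leaves, and its $n-1$ inner nodes are the *split intervals*. A split interval is *minimal* if both of its parts are leaves. If no member of a family of nodes is an ancestor of another, then their intervals do not overlap, and by (1) neither do their slope ranges $[\alpha,\beta]$. For such a family, therefore,

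$$\sum\ell\le L\qquad\text{and}\qquad\sum\delta\le\Delta.\tag{2}$$

This applies in particular to the minimal intervals.

We describe an interval by its two *gaps*, the distances from each tangent to the function at the opposite end:

$$A=h(v)-T_u(v),\qquad B=h(u)-T_v(u).$$

Both are nonnegative, and $A+B=\ell\delta$.

**Lemma 1** *The error is at most each of the two gaps, and $4e\le\ell\delta$.*

*Proof:* At the point $u+\lambda\ell$, the chord lies $\lambda A$ above $T_u$ and $(1-\lambda)B$ above $T_v$. Hence $e=\min\{\lambda A,(1-\lambda)B\}$ for some $\lambda\in[0,1]$. This gives $e\le A$, $e\le B$, and

$$e^2\le\lambda(1-\lambda)\cdot AB\le\frac14\cdot\frac{(\ell\delta)^2}{4}.\qquad\blacksquare$$

## 3 The bisection rules

**Theorem 1** *Let $n\ge2$ and $E>0$. Suppose that interval bisection, or slope bisection, has made $n-1$ splits, each in an interval of error at least $E$. Then*

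$$L\Delta\ge\tfrac89\,n^2E.$$

*Proof:* Consider a split interval of depth $j$, where the root has depth $0$. Interval bisection gives $\ell=L/2^j$, and so $4E\cdot2^j\le L\delta$ by Lemma 1. Slope bisection gives $\delta\le\Delta/2^j$ by (1), and so $4E\cdot2^j\le\ell\Delta$. Let $j_1,\dots,j_m$ be the depths of the minimal intervals. In either case, summing over them and using (2) yields

$$4E\sum_i2^{j_i}\le L\Delta.\tag{3}$$

Let $p=2^k$ be the power of two with $n/3<p\le2n/3$, and call a node *deep* if its depth is at least $k$. At most $p-1$ nodes are not deep, so at least $n-p$ split intervals are deep. Each of them lies on the path from the root to some minimal interval. The path to the $i$-th minimal interval contains $\max\{0,\,j_i-k+1\}\le2^{j_i-k}$ deep nodes. Thus

$$n-p\le\frac1p\sum_i2^{j_i}.\tag{4}$$

From (3) and (4) we get

$$L\Delta\ge4E\,p(n-p)\ge4E\cdot\frac n3\cdot\frac{2n}3.\qquad\blacksquare$$

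The proof explains the constant. The best value of $p$ would be $n/2$, and the factor $8/9$ is the cost of rounding it to a power of two.

## 4 The adaptive rules

Each adaptive rule makes a gap of the left part equal to a gap of the right part. This is all that we need to know about the two rules.

**Lemma 2** *Let an interval be split by the maximum error rule, or by the chord rule with both $\beta'$ and $\alpha'$ equal to the slope of the chord. Then the error of either part is at most the product $\ell\delta$ of the other part.*

*Proof:* Under the maximum error rule, $T_u(x)=T_v(x)$, and therefore

$$h(x)-T_u(x)=h(x)-T_v(x).$$

Under the chord rule, the two parts share a tangent $T_x$ that is parallel to the chord, and therefore

$$h(u)-T_x(u)=h(v)-T_x(v).$$

In both equations, the left side is a gap of $[u,x]$ and the right side is a gap of $[x,v]$. This common gap is at least the error of each part, by Lemma 1. It is at most the product $\ell\delta=A+B$ of each part. ∎

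**Theorem 2** *Let $n\ge2$ and $E>0$. Suppose that the maximum error rule, or the chord rule, has made $n-1$ splits, each in an interval of error at least $E$. Then*

$$L\Delta\ge n^2E.$$

*Proof:* The points chosen by the chord rule do not depend on the tangents. For this rule we may therefore repeat the same splits with $\beta'$ and $\alpha'$ always equal to the slope of the chord. By (1), this can only lower each tangent over the intervals that use it. No error decreases, so the hypothesis remains true. Lemma 2 now applies to every split.

Let there be $m$ minimal intervals. They cover $2m$ of the leaves, and each has $\ell\delta\ge4E$ by Lemma 1. Each of the other $n-2m$ leaves has a sibling that was split, so it has $\ell\delta\ge E$ by Lemma 2. We sum over the minimal intervals and these other leaves, and apply the Cauchy–Schwarz inequality and (2):

$$n\sqrt E=m\sqrt{4E}+(n-2m)\sqrt E\;\le\;\sum\sqrt{\ell\delta}\;\le\;\sqrt{\sum\ell\cdot\sum\delta}\;\le\;\sqrt{L\Delta}.\qquad\blacksquare$$

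The first paragraph of this proof matters at kinks, where the conclusion of Lemma 2 can fail for the chord rule with one-sided derivatives. Take $h(x)=\max(0,x^2+4x)$ on $[-1,1]$, a function that Rote [1992] uses for another purpose. It is split at $0$, and then the left part has $\delta=0$ while the right part has error $1/2$.

## 5 The convergence rate

**Theorem 3** (Theorems 1 and 2 and Corollaries 1 and 2 of Rote [1992]) *Let $h$ be convex on $[a,b]$, with $L=b-a$ and finite $\Delta=h^-(b)-h^+(a)$. Run the Sandwich algorithm with one of the four rules, using one-sided derivatives or any subgradients that satisfy (1). Put $c=9/8$ for a bisection rule and $c=1$ for an adaptive rule.*

*(a) Let $\varepsilon>0$, and let intervals of error greater than $\varepsilon$ be split, in any order, until none is left. Apart from the two endpoints, no evaluation is made if $L\Delta/\varepsilon\le4$, and otherwise the number of evaluations is at most*

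$$\left\lceil\sqrt{cL\Delta/\varepsilon}-2\right\rceil.$$

*(b) If an interval of largest error is always split, then the largest error after $n\ge2$ evaluations, the endpoints included, is at most $cL\Delta/n^2$.*

*Proof:* (a) The first case is Lemma 1. In the second case, consider the run after any number $t\ge1$ of splits. Apply Theorem 1 or 2 with $n=t+1$ and with $E>\varepsilon$ the smallest error among the $t$ split intervals. This gives $t+1<\sqrt{cL\Delta/\varepsilon}$, which for an integer $t$ is the stated bound.

(b) Let $E$ be the largest error after $n$ evaluations, that is, after $n-2$ splits. We may assume $E>0$. A split can only lower the upper approximation and raise the lower one, so the largest error never increases. Hence all splits so far were made in intervals of error at least $E$, and so is the next one. Theorem 1 or 2, applied to these $n-1$ splits, gives $E\le cL\Delta/n^2$. ∎

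## 6 Concluding remarks

**What is taken from earlier proofs.** The inequality $4e\le\ell\delta$ is Lemma 2.1 of Burkard, Hamacher, and Rote [1991], and the use of the tree for the bisection rules also comes from that paper. As we recall it, their proof likewise weights the lowest inner nodes by $2^{\text{depth}}$, as in (3), and then bounds the total weight through a study of extremal trees. We have not been able to check this against their text, and we claim no novelty for (3). The simplification in section 3 is the path count (4), which gives the constant directly. Cutting a dyadic tree at a well-chosen depth is a familiar device in adaptive approximation (cf. DeVore [1998]).

Lemma 2 is essentially Lemma 5 of Rote [1992], and his Lemma 2 is the Cauchy–Schwarz inequality for two terms. The gaps are Bregman distances (Bregman [1967]). Expressing both adaptive rules as an equality of gaps removes the geometric construction and the duality from his argument. Summing once over the minimal intervals and the remaining leaves replaces his induction. His two lemmas on rounding are not needed, because we round only at the end.

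**Changing the rule during a run.** Rote remarks, outside his theorems, that the rules can be mixed. The proof of Theorem 2 applies to any mixture of the two adaptive rules in which the chord steps keep the slope of the chord on both sides. The count in section 3 uses a single bisection rule, and we make no claim about mixtures that involve bisection.

## References

L. M. Bregman [1967]
The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming, *USSR Computational Mathematics and Mathematical Physics* **7**, 200–217.

Rainer E. Burkard, Horst W. Hamacher, and Günter Rote [1991]
Sandwich approximation of univariate convex functions with an application to separable convex programming, *Naval Research Logistics* **38**, 911–924.

Constantinos Daskalakis, Ilias Diakonikolas, and Mihalis Yannakakis [2013]
How good is the Chord algorithm?, arXiv:1309.7084; extended abstract in *Proc. 21st ACM-SIAM Symposium on Discrete Algorithms* (2010), 978–991.

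Ronald A. DeVore [1998]
Nonlinear approximation, *Acta Numerica* **7**, 51–150.

Günter Rote [1992]
The convergence rate of the Sandwich algorithm for approximating convex functions, *Computing* **48**, 337–361. Statement numbers refer to the extended version, Report 118, Institut für Mathematik, Technische Universität Graz.

A. Y. D. Siem, D. den Hertog, and A. L. Hoffmann [2007]
A method for approximating univariate convex functions using only function value evaluations, CentER Discussion Paper 2007-67, Tilburg University.

György Sonnevend [1984]
Sequential algorithms of optimal order global error for the uniform recovery of functions with monotone $(r-1)$ derivatives, *Analysis Mathematica* **10**, 311–335.
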